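# A Capacity Law for Underwriting Rare Events under Arbitrary Gaussian Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reserve shared across rare-event prediction markets can back far more claims than full collateral allows. In the portfolio underwriting AMM of Li, Chaliasos and Xu, the reserve covers the gap between the payout's CVaRs at two levels $\sigma_1<\sigma_2$. They leave its capacity under structured dependence open. We determine it for Gaussian copulas with an arbitrary correlation matrix. If the event probabilities lie in a fixed closed subinterval of $(0,\sigma_2/2)$, the gap of every long-only book is within constant factors of the payout's standard deviation. Pairwise coincidence probabilities therefore determine capacity up to constants, and the threshold $\sigma_2/2$ is sharp. For a fixed common probability $p\le1/4$ below this threshold, we find the exact large-$n$ capacity of the best correlation matrix. At $p=0.02$ it exceeds the independent certificate by only $6.6\%$. We also prove two barriers that are uniform in rarity. With $\mu$ the expected number of YES outcomes, a CVaR-solvent mechanism carries $O(\sqrt{1+\mu})$ expected payout per unit of reserve plus markup. This holds for mixtures of Gaussian copulas whose conditional probabilities are all at most $1/4$ at least half the time, and for positively associated laws with probabilities bounded away from $\sigma_2$ from below.

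## 1 Introduction

A seller of a long-shot claim must normally lock almost its whole payout. Li, Chaliasos and Xu [1] show that pooling collateral does not help a seller who never defaults. Their portfolio underwriting AMM, puAMM, tolerates a small chance of default and backs $\Omega(\sqrt n)$ claims per unit of reserve across $n$ independent markets.

Real events are dependent, and dependence decides whether this leverage survives. The robustness theorem of [1] needs the joint law to be within total variation $O(n^{-1/2})$ of the i.i.d. benchmark. Beyond that range, their experiments suggest that capacity is governed by how seldom events coincide and by the number of independent clusters. They list sharper bounds under structured dependence as open.

The difficulty is that the reserve covers a difference of two risk measures. This difference is nonconvex, and it vanishes whenever the payout is flat on its upper tail, however large the variance. An upper bound on capacity must exclude flat tails for every book, including books that use negative correlations as hedges.

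We do this for the Gaussian copula, the standard model of portfolio default risk, with no assumption on the signs, rank or strength of the correlations.

**Contributions.** *Capacity is determined by coincidences.* For event probabilities in a fixed closed subinterval of $(0,\sigma_2/2)$, the required reserve is comparable to the standard deviation of the payout (Theorem 1). The constants do not depend on $n$, the correlations or the book. A convex quadratic program then gives capacity up to constants. With nonnegative correlations, capacity is comparable to the square root of the number of nearly independent markets (Corollary 1).

*The exact value of the best correlation.* In the same range, every payout is close to a few-factor payout plus an independent normal variable, with error measured relative to its own standard deviation (Theorem 2). For a common probability $p\le1/4$, this yields the exact asymptotic maximum of capacity over all correlation matrices and books (Theorem 3). The regular simplex attains it.

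*Barriers for every mechanism and every rarity.* Reserve plus markup must be at least a constant times $1/\sqrt{1+\mu}$ of the expected payout, for every mechanism meeting the CVaR solvency condition. We prove this for mixtures of Gaussian copulas whose conditional probabilities are all at most $1/4$ at least half the time (Theorem 4). For positively associated laws with probabilities at most $(1-\delta)\sigma_2$, it holds even for puAMM's reserve alone (Theorem 5). Independent markets attain this order.

## 2 Background and Related Work

*Shared-reserve market making.* The mechanism, its ratio formula for capacity and the independent certificate are from [1]. ParlayMarket [2] shares liquidity across joint contracts through a learned belief. We take the joint law as given and ask how much capital it requires.

*Portfolio credit risk.* Gaussian threshold models and Bernoulli mixtures are surveyed in [3]. Capital approximations and tail asymptotics usually fix a factor model and let a fine-grained portfolio grow [4, 5]. Nendel [6] gives conditions under which aggregate risk becomes comparable to the mean. Our bounds apply at the scale of the fluctuations, uniformly over correlations and books.

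*Counts of Gaussian exceedances.* Hermite expansions of the variance of such counts are well known in multiple testing [7, 8]. Fan, Han and Gu [9] approximate the exceedance proportion by conditioning on principal factors. Delattre and Roquain [10] prove limit theorems under vanishing correlation. Theorem 2 uses the principal-factor idea, with a book-dependent choice of factors and a dimension-free relative error. Variance formulas alone cannot give our lower bounds (§3.2).

*Methods.* Lower bounds on fluctuations by perturbing the underlying measure are developed by Chatterjee [11]. Our normal approximation follows his second-order Poincaré method [12], and removing large eigendirections first is in the spirit of [13]. Lemma 1 combines Eldan's stochastic localization [14] with the freezing rule of Lovett and Meka [15]. Lemma 2(c) is a special case of a theorem of Lewis and Thompson [16].

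## 3 Model and Capacity Problem

### 3.1 Markets and the AMM

Market $i\in[n]$ resolves to $X_i\in\{0,1\}$, with $p_i=\Pr[X_i=1]$ and $\mu=\sum_ip_i$. A *book* $q\in\mathbb R^n_{\ge0}$ pays $L=L(q)=q\cdot X$. Its standard deviation $s(q)$ satisfies
$$s(q)^2=q^\top\Sigma q,\qquad \Sigma_{ij}=\Pr[X_i=X_j=1]-p_ip_j .$$

Let $\operatorname{CVaR}_\alpha$ denote the mean over the worst $\alpha$-fraction of outcomes, and fix $0<\sigma_1<\sigma_2<1$. A mechanism with reserve $K$ and cumulative premium $C(q)$ is *solvent* at $q$ if $\operatorname{CVaR}_{\sigma_1}(L)\le C(q)+K$. Equivalently, its reserve plus its markup $C(q)-\mathbb EL$ is at least
$$\kappa(q):=\operatorname{CVaR}_{\sigma_1}(L)-\mathbb EL .$$

puAMM charges $C^*(q)=\operatorname{CVaR}_{\sigma_2}(L)$. It accepts $q$ when the *tail gap*
$$f(q):=\operatorname{CVaR}_{\sigma_1}(L)-\operatorname{CVaR}_{\sigma_2}(L)$$
is at most $K$. Note that $f\le\kappa$. With $\Delta_n$ the probability simplex, its capacity, the largest notional per unit of reserve, is $U^*=1/\min_{u\in\Delta_n}f(u)$ [1].

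Write $\varphi,\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Let $Z$ be standard normal and $\lambda_\alpha=\operatorname{CVaR}_\alpha(Z)$. For i.i.d. markets, the symmetric book certifies [1]
$$U_{\rm sym}=\frac{(1+o(1))\sqrt n}{(\lambda_{\sigma_1}-\lambda_{\sigma_2})\sqrt{p(1-p)}} .$$

Assumption 1 holds throughout. Assumptions 2 and 3 hold in §4.

*Assumption 1 (Scope).* As in [1], there is one horizon, only YES claims are sold, and the book is chosen without knowledge of the outcome beyond its law.

*Assumption 2 (Gaussian copula).* We have $X_i=\mathbf 1\{G_i>z_i\}$, where $G_i=\langle a_i,g\rangle$, the $a_i$ are unit vectors and $g\sim N(0,I_n)$. The correlations $\rho_{ij}=\langle a_i,a_j\rangle$ are arbitrary.

*Assumption 3 (Rarity band).* For all $i$, $0<p_-\le p_i\le p_+<\sigma_2/2$.

Under Assumption 3, the symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $p_-,p_+,\sigma_1,\sigma_2$.

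> **Problem 1 (Capacity under dependence).** Determine $f$, $\kappa$ and $U^*$ from the dependence structure, and find the most that dependence can add to capacity.

### 3.2 Baseline: Why Structure Is Needed

No bound holds for all laws. If exactly $pn$ uniformly chosen markets resolve YES, the symmetric payout is constant and $U^*=\infty$.

Variance does not determine capacity either, even under positive dependence. Let $X_i=Y\xi_i$, with independent $Y\sim\mathrm{Bernoulli}(\sigma_2)$ and $\xi_i\sim\mathrm{Bernoulli}(p/\sigma_2)$. Every $u\in\Delta_n$ has $s(u)\ge p\sqrt{1/\sigma_2-1}$. But the symmetric payout is within $n^{-1/2}$ in $L^2$ of $(p/\sigma_2)Y$, whose tail gap is zero. So $U^*=\Omega(\sqrt n)$, although the variance never diversifies away.

## 4 Capital Efficiency under Gaussian Copulas

### 4.1 The Coincidence Law

**Theorem 1 (Coincidence law).** *Under Assumptions 2 and 3, there is $c=c(p_-,p_+,\sigma_1,\sigma_2)>0$ such that for every $n$, every correlation matrix and every book,*
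$$c\,s(q)\le f(q)\le\kappa(q)\le s(q)/\sqrt{\sigma_1}.$$

*Proof (sketch).* Inflate the covariance of $g$ along the *exposure matrix*
$$Q:=\sum_iq_i\,a_ia_i^\top$$
and shift its mean. Markets in large clusters then resolve YES with probability near $1/2$, which exceeds the $p_i/\sigma_2$ that the premium can charge for them. The other markets gain enough to offset their share of the markup. The stressed law has bounded relative entropy, so the payout exceeds the premium by $\Omega(s(q))$ with constant probability. The full proof is in Appendix A.2.

Both ends of the band are needed. If $\sigma_2/2\le p<1/2$ and $G_2=-G_1$, then $X_1+X_2\sim\mathrm{Bernoulli}(2p)$ has positive variance and zero tail gap. At the other end, a single market has $f\le p/\sigma_1$ and $s=\sqrt{p(1-p)}$, so $c$ must depend on $p_-$.

**Corollary 1 (Capacity).** *Under Assumptions 2 and 3:*

*(a) $U^*\asymp\big(\min_{u\in\Delta_n}u^\top\Sigma u\big)^{-1/2}$.*

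*(b) $U^*\lesssim\sqrt{\operatorname{rank}(\rho)}$.*

*(c) If all $\rho_{ij}\ge0$, then $U^*\asymp\sqrt N$. Here $N$ is the largest size of a set $S$ with $\sum_{j\in S\setminus\{i\}}\rho_{ij}\le1$ for every $i\in S$.*

The proof is in Appendix A.3. Parts (a) and (c) make precise the two observations of [1] about coincidences and clusters.

### 4.2 A Few-Factor Form

Exact constants require the shape of the payout. Let $\Pi$ project onto $k$ leading eigenvectors of $Q$, and set
$$y=\Pi g,\qquad v=\mathbb E\operatorname{Var}(L\mid y),\qquad L_k=\mathbb E[L\mid y]+\sqrt v\,Z,$$
with $Z$ independent of $y$. Let $W_1$ be the Wasserstein distance.

**Theorem 2 (Few factors suffice).** *Under Assumptions 2 and 3, every book and every $1\le k\le n$ satisfy $W_1(L,L_k)\lesssim k^{-1/32}s(q)$.*

*Proof (sketch).* Smoothing the indicators changes $L$ by a small multiple of $\|Q\|_F\lesssim s(q)$. Outside the leading eigenspace, the smoothed payout has a small Hessian. Stein's method makes the residual nearly normal, with a variance that barely depends on $y$ (Appendix A.4).

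Together with Theorem 1, this shows that the tail gap of $L_k$ approximates $f(q)$ with relative error $O(k^{-1/32})$, whatever the number of markets.

### 4.3 The Best Correlation Matrix

**Theorem 3 (Exact ceiling).** *Fix $0<p<\sigma_2/2$ with $p\le1/4$. Put $z=\bar\Phi^{-1}(p)$ and $\omega=p(1-p)-\varphi(z)^2$. Over all Gaussian copulas on $n$ markets of probability $p$, as $n\to\infty$,*
$$\sup_\rho U^*=\frac{(1+o(1))\sqrt n}{(\lambda_{\sigma_1}-\lambda_{\sigma_2})\sqrt\omega},\qquad \inf_\rho\min_{u\in\Delta_n}\kappa(u)=(1+o(1))\,\lambda_{\sigma_1}\sqrt{\frac\omega n}.$$
*Both are attained asymptotically by the symmetric book with $\rho_{ij}=-1/(n-1)$ for $i\ne j$.*

*Proof (sketch).* By Theorem 1, a competitive book has $s=O(n^{-1/2})$. Theorem 2 then exposes an independent normal component, whose variance is at least $(1-o(1))\omega/n$. Adding an independent variable to a normal one cannot shrink its tail gap (Appendix A.5).

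Hedging can remove the part $\varphi(z)^2$ of each market's variance that is linear in the latent variable, and asymptotically no more. The constant $\omega$ is the classical variance for a normal empirical process with estimated mean [17]. Theorem 3 shows that no other correlation matrix or book does better, including those with non-normal payouts.

The limiting gain over $U_{\rm sym}$ is $\sqrt{p(1-p)/\omega}$. For $\sigma_2=0.1$, the theorem covers the following values.

| $p$ | 0.04 | 0.02 | 0.01 | 0.005 | 0.001 |
|---|---|---|---|---|---|
| largest limiting gain | 1.113 | 1.066 | 1.038 | 1.022 | 1.006 |

## 5 Square-Root Barriers at Every Rarity

For very rare events, variance can come from catastrophes too unlikely to affect CVaR. The next two bounds avoid variance, and their constants do not deteriorate as probabilities tend to zero.

### 5.1 Mixtures of Gaussian Copulas

The main tool reduces the latent dimension to a constant times the expected number of YES outcomes.

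**Lemma 1 (Freezing).** *Let $G$ be Gaussian and $X_i=\mathbf 1\{G_i>z_i\}$, with all $p_i\le1/4$. On an extended probability space there is a $\sigma$-field $\mathcal F$ with the following properties. Given $\mathcal F$, the vector $G$ is Gaussian and every $\Pr[X_i=1\mid\mathcal F]\le1/4$. The rank $D$ of its conditional covariance satisfies $\mathbb ED\le4\mu$.*

**Theorem 4 (Barrier for all solvent mechanisms).** *Suppose $X$ follows a Gaussian copula conditionally on a random regime. Suppose also that, with probability at least $1/2$, all conditional probabilities are at most $1/4$. There is an absolute constant $c_0>0$ such that every book satisfies*
$$\mathbb E|L-\mathbb EL|\ge\frac{c_0\,\mathbb EL}{\sqrt{1+\mu}},\qquad \kappa(q)\ge\frac{c_0(1-\sigma_1)}2\cdot\frac{\mathbb EL}{\sqrt{1+\mu}} .$$

*Proof (sketch).* Reveal the latent vector gradually, and stop revealing a market once its probability reaches $1/4$. What remains has dimension $O(\mu)$, and every undecided market becomes more likely as its radius grows. The radius is therefore a common factor with relative fluctuation of order at least $1/\sqrt{1+\mu}$ (Appendix A.6).

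The theorem covers every Gaussian copula with $p_i\le1/4$, and every conditionally independent model meeting the stated condition. It also covers Student-$t$ copulas with $p_i\le1/8$: condition on the common scale and apply Markov's inequality to the likeliest market.

### 5.2 Positively Associated Laws

A law is *associated* if any two nondecreasing functions of $X$ have nonnegative covariance [18]. Examples include the beta-binomial and common-shock laws tested in [1]. The coincidence law fails in this class (§3.2), but the square-root ceiling holds.

**Theorem 5 (Barrier under association).** *If $X$ is associated and all $p_i\le(1-\delta)\sigma_2$ for some $\delta>0$, then every book satisfies*
$$f(q)\ge\frac{c\,C^*(q)}{\sqrt{1+\mu}},\qquad c=c(\sigma_1,\sigma_2,\delta)>0 .$$

*Proof (sketch).* If the payout is flat on its tail, association forces every sub-book to be flat there. A random sub-book is not (Appendix A.7).

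Both barriers have the right order for all marginals they cover. For independent markets and $q=\mathbf 1$, we have $C^*\ge\mathbb EL=\mu$ and $f\le\kappa\le\min\{\sqrt{\mu/\sigma_1},\,\mu/\sigma_1\}$. For a common probability $p\ge1/n$, the barriers cap notional per unit of the respective capital at $O(\sqrt{n/p})$.

## 6 Discussion

*Dependence input.* Consider the gate $s(q)\le\sqrt{\sigma_1}K$, with any premium of at least $\mathbb EL$. By Lemma 2(a), it is solvent under every law with the given marginals and pairwise coincidences. Under Assumptions 2 and 3, Theorem 1 shows that it accepts every book that puAMM accepts with a constant fraction of the reserve. Distrusting the copula beyond its pairs therefore costs only a constant factor.

*Scope of the results.* The constant in Theorem 1 comes from an entropy bound and is very small. The rate in Theorem 2 is not optimized. These results describe scaling and limits, and give no useful numerical certificate at $n=100$.

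*Future work.* Theorem 4 bounds reserve plus markup. We do not know whether puAMM's reserve alone obeys the same rarity-uniform bound for all Gaussian copulas with $p_+<\sigma_2/2$.

## 7 Conclusion

For Gaussian copulas with probabilities in a fixed band below $\sigma_2/2$, pairwise coincidences determine the capacity of a shared reserve up to constants. For equally rare events, the best correlation matrix adds only an explicit factor to the independent certificate, and that factor tends to one as the events become rarer.

## A Omitted Proofs

### A.1 Preliminary Lemmas

We use the standard representations [19]
$$\operatorname{CVaR}_\alpha(Y)=\max\{\mathbb E[DY]:0\le D\le1/\alpha,\ \mathbb ED=1\}=\int_0^1\operatorname{VaR}_{\alpha t}(Y)\,dt,$$
where $\operatorname{VaR}_\alpha$ is the $(1-\alpha)$-quantile. In particular, CVaR is subadditive and $\operatorname{CVaR}_1$ is the mean.

A maximizing density equals $1/\alpha$ above the quantile and $0$ below it. Call the resulting law the *$\alpha$-tail measure* $\mathbb T$. With $m=\operatorname{CVaR}_\alpha(Y)$, which is at least the quantile,
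$$\mathbb E_{\mathbb T}Y=m,\qquad \mathbb E_{\mathbb T}(Y-m)_+=\mathbb E(Y-m)_+/\alpha .\tag{1}$$

**Lemma 2.** *Let $0<\alpha<\alpha'\le1$ and $\Gamma=\operatorname{CVaR}_\alpha-\operatorname{CVaR}_{\alpha'}$.*

*(a) $\operatorname{CVaR}_\alpha(Y)\le\mathbb EY+\operatorname{sd}(Y)/\sqrt\alpha$, and $\operatorname{CVaR}_\alpha$ is $(1/\alpha)$-Lipschitz in $W_1$.*

*(b) $\Gamma(Y)\ge\frac{1-\alpha/\alpha'}{\alpha'}\,\mathbb E\big(Y-\operatorname{CVaR}_{\alpha'}(Y)\big)_+$.*

*(c) If $Z$ is independent of $Y$, then $\Gamma(Y+\sqrt vZ)\ge\sqrt v\,(\lambda_\alpha-\lambda_{\alpha'})$.*

*Proof.* (a) Use Cauchy–Schwarz with $\mathbb ED^2\le1/\alpha$. For the second claim, use $D\le1/\alpha$ under a coupling.

(b) Let $\mathbb T$ be the $\alpha'$-tail measure, with density $D$ and mean $m$. Put $r=\alpha/\alpha'$ and $E=\{Y>m\}$. The density
$$D\big[1+(1-r)(\mathbf 1_E-\mathbb T(E))\big]$$
is nonnegative and at most $(2-r)/\alpha'\le1/\alpha$. Under it, $Y$ has mean $m+(1-r)\mathbb E_{\mathbb T}(Y-m)_+$. Apply (1).

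(c) The case $v=0$ is trivial, so rescale to $v=1$. The function $I=\varphi\circ\Phi^{-1}$ is concave. The distribution function $F(x)=\mathbb E\Phi(x-Y)$ of $Y+Z$ therefore satisfies
$$F'(x)=\mathbb E\,I(\Phi(x-Y))\le I(F(x)).$$
So $\Phi^{-1}\circ F$ is 1-Lipschitz, and any two quantiles of $Y+Z$ are at least as far apart as those of $Z$. Integrate $\operatorname{VaR}_{\alpha t}-\operatorname{VaR}_{\alpha't}$ over $t$. ∎

Under Assumption 2, put $\ell=\sum_iq_i\varphi(z_i)a_i$. The linear component of $L$ is $\langle\ell,g\rangle$. Also $\|Q\|_F^2=\sum_{i,j}q_iq_j\rho_{ij}^2$. We write $\|\cdot\|$ for the operator norm.

**Lemma 3.** *(a) If $\mathbb Eh_i(Z)^2\le\varepsilon^2$ for all $i$, the component of $\sum_iq_ih_i(G_i)$ orthogonal to affine functions of $g$ has $L^2$ norm at most $\varepsilon\|Q\|_F$.*

*(b) For arbitrary thresholds, $s(q)\le|\ell|+\|Q\|_F$. Under Assumption 3, $|\ell|+\|Q\|_F\lesssim s(q)$.*

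*Proof.* Let $\hat h_i(m)$ be the normalized Hermite coefficients. The squared norm in (a) is
$$\sum_{i,j}q_iq_j\sum_{m\ge2}\hat h_i(m)\hat h_j(m)\rho_{ij}^m\le\varepsilon^2\sum_{i,j}q_iq_j\rho_{ij}^2 .$$
This also gives the first claim of (b). For the second, the indicator of $(z,\infty)$ has second coefficient $z\varphi(z)/\sqrt2$. Keeping degrees one and two,
$$s(q)^2\ge|\ell|^2+\tfrac12\sum_{i,j}q_iq_j\,z_i\varphi(z_i)\,z_j\varphi(z_j)\,\rho_{ij}^2 .$$
Under Assumption 3 the thresholds lie in a fixed interval $[z_-,z_+]\subset(0,\infty)$, so $z_i\varphi(z_i)\gtrsim1$. ∎

Let $\Psi(\rho)$ be the covariance of two exceedance indicators with common threshold $z$ and latent correlation $\rho$.

**Lemma 4.** *For $\rho\in[0,1]$, $\Psi(1)-\Psi(\rho)\le\sqrt{1-\rho}$. If $z\ge1/2$, then $R(\rho):=\Psi(\rho)-\varphi(z)^2\rho\ge0$ on $[-1,1]$.*

*Proof.* Plackett's formula [20] gives
$$\Psi'(\rho)=\frac{e^{-z^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}} .$$
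Hence $\Psi(1)-\Psi(\rho)\le\arccos(\rho)/(2\pi)\le\sqrt{1-\rho}$.

Next, $\Psi(0)=0$, $\Psi'(0)=\varphi(z)^2$, and $\Psi'\ge\Psi'(0)$ on $[0,1)$. For $0<r<1$,
$$\ln\frac{\Psi'(-r)}{\Psi'(0)}=-\tfrac12\ln(1-r^2)-\frac{z^2r}{1-r}\le\frac r{1-r}\Big(\frac r{2(1+r)}-z^2\Big)\le0 .$$
So $R$ is minimized at $0$. ∎

### A.2 Proof of Theorem 1

The upper bound is Lemma 2(a). For the lower bound, take $q\neq0$ and rescale so that $s(q)=1$. Then $|\ell|+\|Q\|_F\lesssim1$.

*Step 1: a stressed law.* Put
$$\eta=\tfrac12\big(\tfrac12-p_+/\sigma_2\big)>0,\qquad r=1+\sigma_2^{-1/2}.$$
Fix $A$ with $\bar\Phi\big((z_++r)/\sqrt A\big)\ge\frac12-\eta$. Let $M>0$ be a constant to be chosen, and set
$$x_i=a_i^\top Qa_i,\qquad H=\{i:Mx_i>A\},\qquad J=[n]\setminus H .$$
Let $L_J,Q_J,\ell_J$ refer to the book restricted to $J$. Choose $b$ with $|b|=r$ and $\langle b,\ell_J\rangle=r|\ell_J|$, and let $\nu=N(b,I+MQ)$. When $g\sim\nu$, market $i$ has probability
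$$p_i'=\bar\Phi\Big(\frac{z_i-t_i}{\theta_i}\Big),\qquad t_i=\langle a_i,b\rangle,\quad\theta_i=\sqrt{1+Mx_i}.$$

*Step 2: the stressed mean exceeds the premium.* For $i\in H$, the choice of $A$ gives $p_i'\ge\frac12-\eta\ge p_i/\sigma_2+\eta$. For $i\in J$, we claim
$$p_i'\ge p_i+\varphi(z_i)t_i+c_1Mx_i-c_2t_i^2,\tag{2}$$
with positive constants $c_1,c_2$ independent of $M$.

Suppose first that $|t_i|\le z_-/2$. Then $z_i-t_i$ lies in a fixed compact subset of $(0,\infty)$. So $u\mapsto\bar\Phi((z_i-t_i)/\sqrt{1+u})$ has derivative at least some $c_1>0$ on $[0,A]$. Taylor's theorem gives $\bar\Phi(z_i-t_i)\ge p_i+\varphi(z_i)t_i-t_i^2$, and (2) follows. If instead $z_-/2<|t_i|\le r$, the right side of (2) is at most $1+r+c_1A-c_2z_-^2/4$. This is negative for large $c_2$.

Put $w=\sum_{i\in H}q_i$ and $\beta^2=\sum_{i\in J}q_ix_i=\operatorname{tr}(Q_JQ)$. Since $0\preceq Q_J\preceq Q$, we have $\|Q_J\|_F\le\beta$. Therefore $\sum_{i\in J}q_it_i^2\le r^2\beta$, and $\operatorname{sd}(L_J)\le|\ell_J|+\beta$ by Lemma 3. Summing the bounds on $p_i'$,
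$$\mathbb E_\nu L\ge\sum_{i\in H}\frac{q_ip_i}{\sigma_2}+\eta w+\mathbb EL_J+r|\ell_J|+c_1M\beta^2-c_2r^2\beta .$$
Subadditivity and Lemma 2(a) give
$$C^*(q)\le\sum_{i\in H}\frac{q_ip_i}{\sigma_2}+\mathbb EL_J+\frac{|\ell_J|+\beta}{\sqrt{\sigma_2}} .$$
Moreover $1=s(q)\le w+|\ell_J|+\beta$, so $\eta w+|\ell_J|\ge\eta(1-\beta)$. With $c_3=c_2r^2+r$, subtraction yields
$$\mathbb E_\nu L-C^*(q)\ge\eta+c_1M\beta^2-c_3\beta\ge\eta-\frac{c_3^2}{4c_1M}.$$
Fix $M=c_3^2/(2c_1\eta)$. Then $\mathbb E_\nu L\ge C^*(q)+\eta/2$.

*Step 3: the stressed variance is bounded.* Let $S=(I+MQ)^{1/2}$, so $\|S\|\lesssim1$. Under $\nu$, the markets follow a Gaussian copula with unit vectors $Sa_i/\theta_i$ and thresholds $(z_i-t_i)/\theta_i$. Its exposure matrix satisfies $0\preceq Q'\preceq SQS$, so $\|Q'\|_F\lesssim1$. Its linear coefficient is
$$\ell'=S\Big(\ell+\sum_iq_i\gamma_ia_i\Big),\qquad\gamma_i=\frac1{\theta_i}\varphi\Big(\frac{z_i-t_i}{\theta_i}\Big)-\varphi(z_i).$$
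Both partial derivatives of $(t,\theta)\mapsto\varphi((z-t)/\theta)/\theta$ are at most $1$ in absolute value for $\theta\ge1$. Thus $\gamma_i^2\le2t_i^2+2(\theta_i-1)^2\le2t_i^2+2Mx_i$. By Cauchy–Schwarz,
$$\Big|\sum_iq_i\gamma_ia_i\Big|^2\le\|Q\|\sum_iq_i\gamma_i^2\le2\|Q\|\big(b^\top Qb+M\|Q\|_F^2\big)\lesssim1 .$$
Lemma 3(b) gives $\operatorname{Var}_\nu L\lesssim1$. By Cantelli's inequality, the event $E=\{L\ge C^*(q)+\eta/4\}$ has $\nu(E)\gtrsim1$.

*Step 4: return to the original law.* Since $x-\ln(1+x)\le x^2/2$ for $x\ge0$,
$$\mathrm{KL}\big(\nu\,\|\,N(0,I)\big)\le\tfrac12r^2+\tfrac14M^2\|Q\|_F^2\lesssim1 .$$
By data processing, this divergence is at least $\nu(E)\ln(1/\Pr[E])-\ln2$. Hence $\Pr[E]\gtrsim1$, so $\mathbb E(L-C^*(q))_+\gtrsim1$. Lemma 2(b) gives $f(q)\gtrsim1$. ∎

### A.3 Proof of Corollary 1

Part (a) follows from Theorem 1 and the ratio formula. For (b), every $u\in\Delta_n$ has $\operatorname{tr}Q=1$, so $s(u)\gtrsim\|Q\|_F\ge\operatorname{rank}(\rho)^{-1/2}$.

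For (c), nonnegative correlations give $|\ell|^2\asymp u^\top\rho u\ge\|Q\|_F^2$. So $s(u)^2\asymp u^\top\rho u$ by Lemma 3. The uniform book on an admissible set $S$ has $u^\top\rho u\le2/|S|$.

Conversely, let $\varepsilon=u^\top\rho u$ and draw $k=\lceil1/(4\varepsilon)\rceil$ indices independently from $u$. The total correlation of one draw with the others has mean at most $1/4$. Keep the draws for which this total is below $1$. They are distinct and form an admissible set. By Markov's inequality, their expected number is at least $3k/4$. Thus $N\ge3/(16\varepsilon)$. ∎

### A.4 Proof of Theorem 2

Rescale so that $s(q)=1$.

*Smoothing.* For $\tau\in(0,1]$, let $F$ be the Ornstein–Uhlenbeck smoothing of $L$:
$$F=\sum_iq_ih_i(G_i),\qquad h_i(x)=\bar\Phi\Big(\frac{z_i-e^{-\tau}x}{\sqrt{1-e^{-2\tau}}}\Big).$$
Then $|h_i''|\le1/\tau$. Smoothing multiplies the degree-$m$ component of $L$ by $e^{-m\tau}$, so $\mathbb E|\nabla F|^2\le\sup_mme^{-2m\tau}\le1/\tau$.

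By Jensen's inequality and Lemma 4, $\mathbb E(h_i(G_i)-X_i)^2\le2\sqrt\tau$. The linear component of $L-F$ has norm at most $\tau|\ell|$. Lemma 3 therefore gives
$$\|L-F\|_2\lesssim\tau^{1/4}.\tag{3}$$

*A small Hessian.* Put $\Pi^\perp=I-\Pi$ and $V=\Pi^\perp\nabla F$. The Jacobian of $V$ is $\Pi^\perp\sum_iq_ih_i''(G_i)a_ia_i^\top$. We have $\|\Pi^\perp Q\Pi^\perp\|\le\|Q\|_F/\sqrt k$. By Cauchy–Schwarz, $V$ is Lipschitz with constant
$$\Lambda=\tau^{-1}\big(\|\Pi^\perp Q\Pi^\perp\|\,\|Q\|\big)^{1/2}\lesssim\tau^{-1}k^{-1/4}.$$

*Normal approximation.* Let $w=\Pi^\perp g$, let $w'$ be an independent copy, and put $w_t=tw+\sqrt{1-t^2}\,w'$. Define
$$\xi=F-\mathbb E[F\mid y],\qquad T=\int_0^1\big\langle V(y+w),V(y+w_t)\big\rangle\,dt .$$
The Gaussian covariance identity, applied in $w$, gives
$$\mathbb E[\xi\psi(\xi)\mid y]=\mathbb E[T\psi'(\xi)\mid y]\tag{4}$$
for Lipschitz $C^1$ functions $\psi$. In particular, $\mathbb ET=\mathbb E\xi^2=:v_F$.

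As a function of $(y,w,w')$, the integrand of $T$ has gradient norm at most $\Lambda(|V(y+w)|+|V(y+w_t)|)$. The Gaussian Poincaré inequality gives
$$\mathbb E|T-v_F|\le2\Lambda/\sqrt\tau=:\varepsilon .$$

Suppose $v_F>\varepsilon$. For every 1-Lipschitz $h$, Stein's equation
$$v_F\psi'(x)-x\psi(x)=h(x)-\mathbb Eh(\sqrt{v_F}Z)$$
has a $C^1$ solution with $|\psi'|\le v_F^{-1/2}$ [21, Prop. 3.5.1]. By (4), the conditional law of $\xi$ is within $W_1$ distance $\mathbb E[|T-v_F|\mid y]/\sqrt{v_F}$ of $N(0,v_F)$. This averages to at most $\sqrt\varepsilon$. If $v_F\le\varepsilon$, the average distance is at most $\mathbb E|\xi|+\sqrt{v_F}\le2\sqrt\varepsilon$. In both cases,
$$W_1\big(F,\ \mathbb E[F\mid y]+\sqrt{v_F}Z\big)\le2\sqrt\varepsilon .$$

Conditional expectation is an orthogonal projection. Replacing $F$, $\mathbb E[F\mid y]$ and $\sqrt{v_F}$ by $L$, $\mathbb E[L\mid y]$ and $\sqrt v$ therefore costs at most $3\|L-F\|_2$. By (3),
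$$W_1(L,L_k)\lesssim\tau^{1/4}+\tau^{-3/4}k^{-1/8}.$$
Take $\tau=k^{-1/8}$. ∎

### A.5 Proof of Theorem 3

Since $p\le1/4$, we have $z>1/2$ and Lemma 4 applies. Also $\omega=R(1)>0$, because an indicator is not affine. Put $k=\lceil n^{8/9}\rceil$.

*The residual variance.* Let $q\in\Delta_n$ satisfy $s(q)\lesssim n^{-1/2}$. We show that
$$\sqrt v\ge\big(1-O(n^{-1/36})\big)\sqrt{\omega/n}.\tag{5}$$

Since $y$ and $w=\Pi^\perp g$ are independent, $\mathbb E[L\mid w]-\mathbb EL$ is the conditional expectation of $L-\mathbb E[L\mid y]$ given $w$. Hence $v\ge\operatorname{Var}\mathbb E[L\mid w]$.

Let $\pi_{ij}=\langle\Pi^\perp a_i,\Pi^\perp a_j\rangle$. Using two independent copies of $y$, we see that $\mathbb E[X_i\mid w]$ and $\mathbb E[X_j\mid w]$ have covariance $\Psi(\pi_{ij})$. The matrix $\pi$ is positive semidefinite and $\pi_{ii}=1-|\Pi a_i|^2$. So Lemma 4 gives
$$v\ge\sum_{i,j}q_iq_j\Psi(\pi_{ij})\ge\sum_{i,j}q_iq_jR(\pi_{ij})\ge\sum_iq_i^2R(\pi_{ii})\ge\sum_iq_i^2\big(\omega-|\Pi a_i|\big)_+ .$$
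By Cauchy–Schwarz, and since $\sqrt{x_+}\ge x$ for $x\le1$,
$$\sqrt{nv}\ge\sqrt\omega\Big(1-\omega^{-1}\sum_iq_i|\Pi a_i|\Big).$$
Finally,
$$\sum_iq_i|\Pi a_i|\le\big(\operatorname{tr}\Pi Q\big)^{1/2}\le\big(\sqrt k\,\|Q\|_F\big)^{1/2}\lesssim n^{-1/36}.$$
This proves (5).

*The lower bound.* Let $\alpha'\in\{\sigma_2,1\}$ and $\Gamma=\operatorname{CVaR}_{\sigma_1}-\operatorname{CVaR}_{\alpha'}$, so $\Gamma(L)$ is $f(q)$ or $\kappa(q)$. Put $\gamma=\lambda_{\sigma_1}-\lambda_{\alpha'}$, noting that $\lambda_1=0$.

It suffices to consider $q\in\Delta_n$ with $\Gamma(L)\le\gamma\sqrt{\omega/n}$. Theorem 1 then gives $s(q)\lesssim n^{-1/2}$. By Theorem 2, Lemma 2(a,c) and (5),
$$\Gamma(L)\ge\gamma\sqrt v-O\big(k^{-1/32}n^{-1/2}\big)\ge\big(1-O(n^{-1/36})\big)\gamma\sqrt{\omega/n},$$
uniformly over correlations and books.

*Attainment.* Let $\rho_{ij}=-1/(n-1)$ and $q=\mathbf 1/n$. Then $\sum_ia_i=0$. Since $R(\rho)=O(\rho^2)$ near zero,
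$$s(q)^2=\frac\omega n+\frac{n-1}nR\Big(-\frac1{n-1}\Big)=\frac\omega n+O(n^{-2}).$$
By (5), $\operatorname{Var}\mathbb E[L\mid y]=s(q)^2-v=o(1/n)$. Theorem 2 now gives
$$W_1\big(L,\ p+\sqrt{\omega/n}\,Z\big)=o(n^{-1/2}).$$
Hence $\Gamma(L)=(1+o(1))\gamma\sqrt{\omega/n}$. ∎

### A.6 Proofs of Lemma 1 and Theorem 4

*Proof of Lemma 1.* We reveal information in rounds. After each round, $G$ is conditionally Gaussian and all conditional probabilities are at most $1/4$. Call a market *frozen* if its conditional probability equals $1/4$. Stop when the conditional rank is at most the number of frozen markets.

Otherwise, there is an affine function $\xi$ of $G$ that is conditionally standard normal and uncorrelated with every frozen $G_i$. Write $G=G^\perp+\xi e$, where $e=\operatorname{Cov}(G,\xi)$ and $G^\perp$ is independent of $\xi$. Then $e_i=0$ for frozen $i$.

Using a fresh Brownian bridge, realize $\xi=B_1$ for a Brownian motion $B$ independent of $G^\perp$. As $B$ is revealed, the conditional probabilities are martingales in a Brownian filtration, so they are continuous on $[0,1]$. The frozen ones stay constant. End the round at the first time $\tau$ when another probability reaches $1/4$, or at $\tau=1$ if none does.

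By the strong Markov property, $G$ now has the conditional law of $G^\perp+(B_\tau+\sqrt{1-\tau}\,Z)e$, which is Gaussian. Either a new market has frozen or the rank has dropped by one. The process therefore stops within $2n$ rounds.

Let $\mathcal F$ contain everything revealed. Then $D\le4\sum_i\Pr[X_i=1\mid\mathcal F]$. Take expectations. ∎

*Proof of Theorem 4.* We first construct a radial test. For $W\sim N(0,I_d)$, put
$$\zeta=\mathbf 1\{|W|^2>d\}-\Pr[|W|^2>d].$$
Let $t_0=\bar\Phi^{-1}(1/4)$. The function $x\mapsto\mathbb E[\zeta\mid W_1=x]$ is even, nonconstant and nondecreasing in $|x|$, with Gaussian mean zero. By rotation invariance, every unit vector $e$ and every $t\ge t_0$ satisfy
$$\mathbb E[\zeta\mid\langle e,W\rangle>t]\ge\mathbb E\big[\zeta\ \big|\ |W_1|>t_0\big]=:b_d>0.\tag{6}$$
By symmetry of the coordinates,
$$\sqrt d\,b_d=2\,\mathbb E\Big[\mathbf 1\{|W|^2>d\}\cdot\frac1{\sqrt d}\sum_{j=1}^d\big(\mathbf 1\{|W_j|>t_0\}-\tfrac12\big)\Big].$$
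The variables $Z^2$ and $\mathbf 1\{|Z|>t_0\}$ are positively correlated. The bivariate central limit theorem and uniform integrability show that the right side has a positive limit. Hence $b_d\ge c/\sqrt d$ for all $d$, with an absolute $c>0$.

We may assume $\mu>0$. Reveal the regime. If all its conditional probabilities are at most $1/4$, apply Lemma 1 within it. Let $\mathcal F$ be the resulting information and put $d=\lceil16\mu\rceil$. Let $E\in\mathcal F$ be the event that the lemma was applied and $D\le d$. Markov's inequality gives $\Pr[E]\ge\frac12-\frac14=\frac14$.

On $E$, represent the latent vector conditionally as an affine function of some $W\sim N(0,I_d)$, adding unused coordinates if necessary. Each $X_i$ is then either zero or the indicator of $\{\langle e,W\rangle>t\}$ with $t\ge t_0$. By (6), $\mathbb E[L\zeta\mid\mathcal F]\ge b_d\,\mathbb E[L\mid\mathcal F]$ on $E$.

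Write $\Delta=\mathbb E|L-\mathbb EL|$. Since $|\zeta|\le1$ and $\zeta$ is conditionally centered,
$$\Delta\ge\mathbb E[(L-\mathbb EL)\zeta\mathbf 1_E]\ge b_d\,\mathbb E[L\mathbf 1_E]\ge b_d\big(\tfrac14\mathbb EL-\Delta\big).$$
As $b_d\le1$, we get $\Delta\ge b_d\,\mathbb EL/8$. This is the first claim. Lemma 2(b) with $\alpha'=1$ gives $\kappa(q)\ge(1-\sigma_1)\Delta/2$, which is the second. ∎

### A.7 Proof of Theorem 5

Let $\mathbb T$ be the $\sigma_2$-tail measure of $L$, and put $m=C^*(q)$. By (1),
$$\Delta:=\mathbb E_{\mathbb T}(L-m)_+=\mathbb E_{\mathbb T}(m-L)_+=\mathbb E(L-m)_+/\sigma_2 .$$
Lemma 2(b) gives $f(q)\ge(1-\sigma_1/\sigma_2)\Delta$, so it suffices to bound $\Delta$ from below.

*Every sub-book is flat on the tail.* Partition the markets into two sets, with payouts $L_1$ and $L_2$. Choose $t_j$ with $\mathbb T(L_j\ge t_j)\ge1/4$ and $\mathbb T(L_j\le t_j)\ge3/4$. Then $\mathbb T(L\le t_1+t_2)\ge1/2$, so $m-t_1-t_2\le2\Delta$.

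Association and the bound $\Pr\ge\sigma_2\mathbb T$ give
$$\sigma_2\Delta\ge\mathbb E\big[(L_1+t_2-m)_+\mathbf 1\{L_2\ge t_2\}\big]\ge\frac{\sigma_2^2}4\,\mathbb E_{\mathbb T}(L_1+t_2-m)_+ .$$
The same holds with the indices exchanged. Now use the identities
$$L_1-t_1=(L_1+t_2-m)+(m-t_1-t_2),\qquad t_1-L_1=(L_2+t_1-m)+(m-L).$$
They yield $\mathbb E_{\mathbb T}|L_1-t_1|\le11\Delta/\sigma_2$, and likewise for $L_2$.

*A random sub-book is not flat.* Draw $X,X'$ independently from $\mathbb T$. Partitioning the markets by signs $\epsilon_i=\pm1$ gives
$$\mathbb E\Big|\sum_i\epsilon_iq_i(X_i-X_i')\Big|\le44\Delta/\sigma_2 .$$
Average over the signs and apply Khintchine's inequality:
$$\mathbb E\Big(\sum_iq_i^2|X_i-X_i'|\Big)^{1/2}\le44\sqrt2\,\Delta/\sigma_2.\tag{7}$$

Let $N=\sum_i|X_i-X_i'|$ and $V=\sum_iq_i|X_i-X_i'|$. The tail probabilities $\pi_i=\mathbb T(X_i=1)$ satisfy $\pi_i\le p_i/\sigma_2\le1-\delta$. Therefore
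$$\mathbb EV=2\sum_iq_i\pi_i(1-\pi_i)\ge2\delta m,\qquad\mathbb EN\le2\mu/\sigma_2 .$$

Put $N_0=4\mu/(\delta\sigma_2)$, so that $N>N_0$ has probability at most $\delta/2$. Since $V\le q\cdot X+q\cdot X'$, this event contributes at most $\delta m+2\Delta$ to $\mathbb EV$. On its complement, apply Cauchy–Schwarz and (7). We obtain
$$2\delta m\le\delta m+2\Delta+44\sqrt{2N_0}\,\Delta/\sigma_2 .$$
Hence $\Delta\ge c(\sigma_2,\delta)\,m/\sqrt{1+\mu}$. ∎
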